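\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\cpReg}{\mathcal{R}^{\mathrm{cp}}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\xo}{x^{\circ}}
\newcommand{\UTB}{\mathsf{UTB}}
\newcommand{\tb}{\mathsf{tb}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\begin{center}
{\bf\LARGE Weighted Tallying Bandits:\\[4pt]
A Short Regret Proof via One-Sided Comparisons}

\vspace{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In a weighted tallying bandit, the loss of an action depends on a weighted count of its plays in the last $m$ timesteps. Malik, Igoe, Li and Singh proved that under Repeated Exposure Optimality with parameter $\alpha$, successive elimination has complete policy regret $\widetilde{\mathcal{O}}(\sqrt{KT}+(m+M)K)+\alpha T$, where $K$ is the number of actions, $T$ is the horizon and $M$ is a known bound on $m$. We give a short proof of their theorem, for the same algorithm and with a smaller constant. It rests on one inequality, which says that no action's gap to the best action is much underestimated. Its left side shows that the best action survives, and its right side shows that every survivor is nearly optimal. The regret bound then follows by summing $t^{-1/2}$. We also shorten the proof of their lower bound, and strengthen that bound from order $M$ to order $KM$.
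\end{abstract}

\section{Introduction}

A person who resumes a task often needs several attempts before performing well. A learner that chooses among such people cannot judge any of them from an isolated trial, and pays for a warm-up whenever it switches. Malik, Igoe, Li and Singh~\cite{malik23} model this with the Weighted Tallying Bandit (WTB) and a condition called Repeated Exposure Optimality (REO). Their main theorem shows that under REO, memory adds only an additive term to the usual $\sqrt{KT}$ regret.

Their proof passes through five lemmas. It builds a confidence interval for each action, uses these intervals once to retain the best action and again to bound the gaps of the survivors, converts the gaps into a loss for each epoch, and sums these losses while tracking the sizes of consecutive active sets. Much of this can be dropped. This paper contributes the following.
\begin{itemize}
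\item We prove the theorem from a single one-sided comparison with the best action, followed by a sum over timesteps. The only outside result used is Hoeffding's inequality.
\item The proof gives the full statement, for every $\alpha$ and every $M \geq m$, with the constant $800$ lowered to $260$. It also covers the rounding of the algorithm's parameters.
\item As a complement, we give a short proof that the term $KM$ is necessary, even for randomized algorithms. The additive lower bound in~\cite{malik23} has order $mK+M$.
\end{itemize}
The tools are classical, and Section~\ref{sec:related} gives their sources.

\section{Problem Formulation}

The definitions in this section are those of~\cite{malik23}.

\subsection{Weighted Tallying Bandit}

A player chooses actions $a_1,\dots,a_T$ from a set $\X$ of size $K$. Let $y^{t,x,m}\in\{0,1\}^m$ record the recent plays of $x$: its $i$th coordinate is $1$ exactly when $i \leq t$ and $a_{t-i+1}=x$.

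\begin{definition}[WTB]
An $(m,w,h)$-weighted tallying bandit consists of an integer $m\geq 1$ and, for each $x\in\X$, a vector $w_x\in(0,1]^m$ and a function $h_x:\mathbb{R}\to[0,1]$. The expected loss at timestep $t$ is
\[
\ell_t=h_{a_t}\bigl(w_{a_t}^{\top}y^{t,a_t,m}\bigr).
\]
The player observes an independently drawn value in $[0,1]$ with mean $\ell_t$.
\end{definition}

\noindent The player knows neither $m$, $w$ nor $h$. We call $\mu(x)=h_x(\|w_x\|_1)$ the \emph{eventual loss} of $x$, since $\ell_t=\mu(x)$ whenever the last $m$ actions all equal $x$.

\subsection{Complete Policy Regret}

A policy is any sequence $\pi\in\X^T$. Write $\ell_t(\pi)$ for the expected loss at timestep $t$ when $\pi$ is played from the start. The player's complete policy regret (CPR) is
\[
\cpReg=\sum_{t=1}^T\ell_t-\min_{\pi\in\X^T}\sum_{t=1}^T\ell_t(\pi),
\]
which always lies in $[0,T]$.

\subsection{Repeated Exposure Optimality}

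\begin{definition}[$\alpha$-REO]
A weighted tallying bandit satisfies $\alpha$-REO if some $x^\star\in\X$ has $\mu(x^\star)\leq h_x(w_x^\top y)+\alpha$ for all $x\in\X$ and all $y\in\{1\}\times\{0,1\}^{m-1}$.
\end{definition}

\noindent Thus no policy, at any timestep, beats the smallest eventual loss by more than $\alpha$. Taking $x=x^\star$ and $y=\vec 1$ shows that $\alpha\geq0$.

\section{Main Results}

Section~\ref{sec:upper} states the regret bound and explains its proof. Section~\ref{sec:lower} treats the cost of not knowing $m$. Throughout, $\log$ is the natural logarithm, although every step is also valid in base $2$.

\subsection{The Regret of Successive Elimination}
\label{sec:upper}

Algorithm~\ref{alg:main} is the method of~\cite{malik23}. That paper treats $S$ and $KM2^s/|A_s|$ as integers, in which case epochs $1,\dots,S$ fill the horizon exactly and our listing plays the same actions as theirs. To cover the other cases, we round $n_s$ up and stop after $T$ timesteps. We call the $2n_s$ consecutive plays in line~\ref{line:block} a \emph{block}.

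\begin{algorithm}[ht]
\caption{Successive Elimination for WTB~\cite{malik23}}
\label{alg:main}
\begin{algorithmic}[1]
\Require integer $M\geq m$, horizon $T$, confidence parameter $\delta\in(0,1)$, action set $\X$ of size $K$
\State Set $S=\log_2\left(\frac{T}{4KM}+1\right)$, $L=\log\left(\frac{2KS}{\delta}\right)$ and $A_1=\X$.
\For{epochs $s=1,2,\dots$, halting as soon as $T$ timesteps have elapsed,}
\State Set $n_s=\lceil KM2^s/|A_s|\rceil$.
\For{$x\in A_s$, in a fixed order,}
\State Play $x$ for $2n_s$ timesteps, and let $\hmu_s(x)$ average the last $n_s$ observations.\label{line:block}
\EndFor
\State Set $C_s=\sqrt{32L/n_s}$.
\State Set $A_{s+1}=\{x\in A_s:\hmu_s(x)\leq\hmu_s(x')+2C_s\text{ for all }x'\in A_s\}$.\label{line:rule}
\EndFor
\end{algorithmic}
\end{algorithm}

The following is Theorem~1 of~\cite{malik23}, with $260$ in place of $800$.

\begin{theorem}
\label{thm:upper}
Let $T\geq2$, $M\geq m$ and $\delta\in(0,1)$. On every $(m,w,h)$-weighted tallying bandit satisfying $\alpha$-REO, Algorithm~\ref{alg:main} achieves, with probability at least $1-\delta$,
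\[
\cpReg\leq 4KM+Km\log T+260\sqrt{KT\log\left(\frac{2K\log T}{\delta}\right)}+\alpha T.
\]
\end{theorem}

\noindent Appendix~\ref{app:upper} contains the complete proof. Its brevity has two sources, which we describe first.

\medskip\noindent\textbf{One Inequality, Read Twice.} Let $\xo$ minimize $\mu$. The only fact we need about the observations is that each active action $x$ satisfies
\[
\mu(x)-\mu(\xo)\;\leq\;\hmu_s(x)-\hmu_s(\xo)+2C_s .
\]
The left side is nonnegative, so $\xo$ passes the test in line~\ref{line:rule}. The right side is at most $4C_s$ whenever $x$ passes that test. These two observations replace Lemmas~3--5 of~\cite{malik23}. We never form a confidence interval for an individual action, and the empirically best action plays no role.

\medskip\noindent\textbf{Summing Over Timesteps.} At a timestep $t$ beyond the first epoch, every active action has survived a test with at least $t/(16K)$ samples per action. Its gap is therefore $O(\sqrt{KL/t})$, whatever the sizes of the active sets have been. Summing over $t$ replaces the epoch-by-epoch computation in Lemmas~1 and~2 of~\cite{malik23}.

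\medskip\noindent\textbf{The Reference Action.} The original proof uses $\mu(x^\star)\leq\mu(x)$ for the action $x^\star$ in the definition of REO. When $\alpha>0$, an arbitrary such $x^\star$ need not satisfy this, and can be eliminated. Comparing with $\xo$ avoids the issue.

\subsection{Adaptivity To Memory Capacity}
\label{sec:lower}

As in~\cite{malik23}, let $\UTB_{T,M,K}$ be the class of $0$-REO problems with horizon $T$, $K$ actions, memory capacity $m\leq M$ and all weights equal to $1$.

\begin{theorem}
\label{thm:lower}
Let $K\geq2$ and $1\leq M\leq T/8$. If a possibly randomized algorithm has expected CPR at most $T/4$ on every problem in $\UTB_{T,M,K}$, then it has expected CPR at least $(K-1)M/6$ on some such problem with $m=1$.
\end{theorem}

\noindent Appendix~\ref{app:lower} contains the proof. Theorem~2 of~\cite{malik23} says that no algorithm can guarantee, for all $K$ and all $M\leq T$, an expected CPR on $\UTB_{T,M,K}$ of at most
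\[
\min\left\{T/4,\;f(m,K)\left(T^{1-\epsilon_1}+T^{\epsilon_3}M^{1-\epsilon_2}\right)\right\},
\]
where $f$ is any function, $\epsilon_1,\epsilon_2\in(0,1)$ and $0\leq\epsilon_3<\epsilon_2$. This follows from Theorem~\ref{thm:lower} with $K=2$ and $M=\lfloor T/8\rfloor$. Indeed, for $m=1$ the displayed quantity is $o(T)$, whereas $M/6$ grows linearly in $T$.

\section{Related Work}
\label{sec:related}

\noindent\textbf{Tallying Settings.} The model, the algorithm and Theorem~\ref{thm:upper} (up to its constant) are due to Malik et al.~\cite{malik23}, whose analysis follows the earlier work~\cite{malik22}. We know of no other proof of that theorem. The hard instances behind Theorem~\ref{thm:lower} are also theirs. We apply their construction to each suboptimal action in turn, and use a coupling where they pass to a deterministic algorithm.

\medskip\noindent\textbf{Elimination Without Memory.} Successive elimination is due to Even-Dar et al.~\cite{evendar02}, and the plan of retaining the best action while bounding the gaps of the survivors is standard. Slivkins~\cite[Chapter~1]{slivkins19} and Esfandiari et al.~\cite{esfandiari21} give short analyses of other sampling schedules, based on two-sided confidence intervals. Bounding the deviation of a difference of estimates is also a known device; see Karnin et al.~\cite{karnin13} and Fiez et al.~\cite{fiez19}. The argument closest to our Lemma~\ref{lem:gap} is that of Lattimore and Szepesv\'ari~\cite[Exercise~6.8]{lattimore20}, who bound separately the probability of losing the best action and the probability of keeping a poor one. Here one event excludes both failures. Liu et al.~\cite{liu24} study gap bounds of order $t^{-1/2}$ that hold at every timestep, prove them for elimination algorithms, and deduce regret bounds. Our summation follows their viewpoint.

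\medskip\noindent\textbf{Policy Regret.} Playing in blocks and writing off the first $m$ timesteps of each is the approach of Arora et al.~\cite{arora12} to adversaries with bounded memory. Cesa-Bianchi et al.~\cite{cesabianchi13} show that stochastic bandits can be solved with very few switches.

\section{Discussion}

The proof of Theorem~\ref{thm:upper} uses two properties of the expected losses: repeating an action $m$ times brings its loss to $\mu(x)$, and no loss is below $\min_x\mu(x)-\alpha$. The weights play no other part. In particular, if each action has its own memory capacity $m_x\leq M$, the same proof applies with $\sum_x m_x$ in place of $Km$. We do not address the question, raised in~\cite{malik23}, of whether the term $\alpha T$ is optimal for every $\alpha$.

\appendix

\section{Analysis of Algorithm~\ref{alg:main}}
\label{app:upper}

Fix $\xo\in\X$ minimizing $\mu$, and let $\Delta(x)=\mu(x)-\mu(\xo)\geq0$. Since $\cpReg\leq T$, we may assume $T>4KM$, so that $S>1$ and $L>0$.

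\subsection{Proof of Theorem~\ref{thm:upper}}

We use one lemma, proved in Appendix~\ref{app:gap}.

\begin{lemma}
\label{lem:gap}
With probability at least $1-\delta$, we have $\Delta(x)\leq4C_s$ for every epoch $s<S$ and every $x\in A_{s+1}$.
\end{lemma}

\noindent Assume this event. A complete epoch $j$ lasts between $2KM2^j$ and $4KM2^j$ timesteps, and $n_j\geq M2^j$. So a timestep $t$ in epoch $s+1\geq2$ satisfies
\[
4KM(2^s-1)<t\leq16KM2^s\leq16Kn_s .
\]
As $t\leq T=4KM(2^S-1)$, the lower bound gives $s<S$. The upper bound then gives
\begin{equation}
\label{eq:step}
\Delta(a_t)\leq4\sqrt{32L/n_s}\leq91\sqrt{KL/t}.
\end{equation}

By REO, every policy has loss at least $\mu(\xo)-\alpha$ at every timestep, so
\[
\cpReg\leq\alpha T+\sum_{t=1}^T\bigl(\ell_t-\mu(\xo)\bigr).
\]
Bound the summand by $1$ on the $4KM$ timesteps of the first epoch, and on the first $m$ timesteps of each of the at most $KS$ later blocks. At every other timestep $\ell_t=\mu(a_t)$, so the summand is $\Delta(a_t)$. Eq.~\eqref{eq:step} and $\sum_{t\leq T}t^{-1/2}\leq2\sqrt T$ now yield
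\begin{equation}
\label{eq:total}
\cpReg\leq\alpha T+4KM+KmS+182\sqrt{KTL}.
\end{equation}

It remains to express $S$ and $L$ through $\log T$. From $2^S\leq T/(Km)$ and $\log_2z\leq z$ we get
\[
S\leq\log_2\sqrt T+\log_2\frac{\sqrt T}{Km}\leq\log T+\frac{\sqrt T}{Km}.
\]
Let $\lambda=\log(2K\log(T)/\delta)$, which is at least $1$ because $T\geq5$. Since $S\leq\log_2T\leq2\log T$, we have $L\leq\lambda+\log2\leq2\lambda$. The last two terms of Eq.~\eqref{eq:total} therefore sum to at most $Km\log T+(1+182\sqrt2)\sqrt{KT\lambda}$, and $1+182\sqrt2<260$. \done

\subsection{Proof of Lemma~\ref{lem:gap}}
\label{app:gap}

Hoeffding's inequality~\cite[Theorem~2]{hoeffding63} states that a sum of $N$ independent random variables, each confined to an interval of length $c$, falls at least $u>0$ below its mean with probability at most $\exp(-2u^2/(Nc^2))$.

For the analysis, let the algorithm continue past timestep $T$, so that every epoch is completed. Call epoch $s$ \emph{misleading} if $\xo\in A_s$ and some $x\in A_s$ violates
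\begin{equation}
\label{eq:key}
\Delta(x)\leq\hmu_s(x)-\hmu_s(\xo)+2C_s .
\end{equation}
Condition on the history before epoch $s$, which fixes $A_s$ and $n_s$, and suppose $\xo\in A_s$. As $n_s\geq m$, every observation entering $\hmu_s(x)$ has mean $\mu(x)$. So for $x\in A_s\setminus\{\xo\}$, the difference $\hmu_s(x)-\hmu_s(\xo)$ has mean $\Delta(x)$ and is a sum of $2n_s$ independent terms, each confined to an interval of length $1/n_s$. Hence $x$ violates Eq.~\eqref{eq:key} with probability at most $\exp(-4n_sC_s^2)=e^{-128L}\leq\delta/(KS)$, and $\xo$ never violates it. By a union bound, with probability at least $1-\delta$ no epoch $s<S$ is misleading.

Assume this event. If $s<S$ and $\xo\in A_s$, then Eq.~\eqref{eq:key} holds for all $x\in A_s$. Its left side is nonnegative, so line~\ref{line:rule} keeps $\xo$ in $A_{s+1}$. Since $\xo\in A_1$, this applies to each epoch $s<S$ in turn. Finally, for $x\in A_{s+1}$, line~\ref{line:rule} with $x'=\xo$ bounds the right side of Eq.~\eqref{eq:key} by $4C_s$. \done

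\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

All feedback below is noiseless. In problem $\tb$ we take $m=1$, give one action $x_1$ loss $1/2$, and give every other action loss $1$. For each $x\neq x_1$, problem $\tb_x$ has $m=M$ and the same losses, except that $x$ has loss $0$ when the last $M$ actions all equal $x$. These problems belong to $\UTB_{T,M,K}$.

Let $E_x$ be the event that the algorithm ever plays $x$ for $M$ consecutive timesteps. Given the same random seed, it takes the same actions on $\tb$ and $\tb_x$, up to and including the timestep that first completes such a run. So $E_x$ has the same probability $p_x$ in both problems.

On $\tb_x$, always playing $x$ costs $M-1\leq T/8$, while outside $E_x$ the algorithm loses at least $T/2$. Since CPR is nonnegative, $(1-p_x)\cdot3T/8\leq T/4$, and so $p_x\geq1/3$. On $\tb$, each play of an action other than $x_1$ adds $1/2$ to the CPR. The expected CPR on $\tb$ is thus at least $\sum_{x\neq x_1}p_xM/2\geq(K-1)M/6$. \done

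\end{document}
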